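# Linear sections of the copositive and completely positive cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cones of matrices; Linear sections; Lifts; Faces; Spectrahedral shadows

**Abstract.** We ask which convex cones arise by intersecting a copositive or completely positive cone, of any order, with a linear subspace. For the completely positive cone we show that auxiliary variables add nothing: a closed pointed cone which is a linear image of a section is itself isomorphic to a section of a larger completely positive cone. The new section may lie in a proper face. Its order is polynomial in the original order when the linear map has bounded fibres on the original section. Consequently every closed pointed cone which is a spectrahedral shadow is a completely positive section, and a proper cone in $\mathbb R^3$ is such a section exactly when it is semialgebraic. For the copositive cone we answer the question in dimension three, where a proper cone is a section exactly when it is a finite union of spectrahedral cones.

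## 1. Introduction

The copositive cone $\mathcal C$ and its dual, the completely positive cone $\mathcal C^*$, allow many hard problems to be written as linear problems over a convex cone [1]. The feasible sets of these problems are sections of the two cones.

In his study of their geometry, Dickinson [2, Fig. 1] draws planar sections of both cones for matrices of order two. He also shows that every positive semidefinite cone occurs as a face of a copositive cone [2, Lemma 5.3]. This suggests a question which, to our knowledge, has not been considered. *Which figures can appear in such a picture when the order of the matrices is unrestricted? More generally, which cones are sections of $\mathcal C$ or of $\mathcal C^*$?*

For the positive semidefinite cone the planar question is well understood. By the Helton–Vinnikov theorem [3,4], its proper three-dimensional sections are the proper hyperbolicity cones, which is a strong restriction. If a section may be followed by a projection, then Scheiderer [5] showed that every semialgebraic convex cone in $\mathbb R^3$ is obtained, although this fails in high dimensions [6].

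The representation results that we know of for $\mathcal C^*$ concern *lifts* [7], that is, sections followed by projections. Burer [1] gave lifts for mixed-binary quadratic problems. Fiorini, Massar, Patra and Tiwary [8] gave lifts of polynomial order for all 0/1 polytopes whose vertices are recognised by circuits of polynomial size. Bodirsky, Kummer and Thom [9] showed that, from order five, neither of our two cones has a semidefinite lift.

Our first main result is that for $\mathcal C^*$ the projection is never needed. A closed pointed cone has a completely positive lift if and only if it is a completely positive section (Theorem 5.2). The sections that we construct lie in proper faces of the larger cone. For lifts with bounded fibres the order grows only polynomially (Theorem 4.4), so the polytopes of [8], including the travelling salesman polytope, are affine sections of completely positive cones of polynomial order.

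Our second main result is an analogue of the Helton–Vinnikov theorem for $\mathcal C$ (Theorem 6.3). For proper cones $\mathcal K\subset\mathbb R^3$ we obtain the following complete answer.

| | $\mathcal K$ is a section if and only if | $\mathcal K$ is the closure of a linear image if and only if |
|---|---|---|
| $\mathcal C^*$ | $\mathcal K$ is semialgebraic | $\mathcal K^*$ is a finite union of spectrahedral cones |
| $\mathcal C$ | $\mathcal K$ is a finite union of spectrahedral cones | $\mathcal K$ is semialgebraic |

Section 2 contains the definitions, and Section 3 looks at faces of the completely positive cone. In Section 4 we construct faces which simulate a projection, and in Section 5 we use them to characterise the completely positive sections. Section 6 treats the copositive cone.

We use the following notation:

$$\begin{aligned}
&\text{Symmetric and positive semidefinite matrices,}&&\mathcal S^n,\ \mathcal S^n_+,\\
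&\text{Copositive cone,}&&\mathcal C^n:=\{A\in\mathcal S^n\mid x^{\mathsf T}Ax\ge0\text{ for all }x\in\mathbb R^n_+\},\\
&\text{Cone generated by a set of vectors }\mathcal Z,&&\mathcal C^*(\mathcal Z):=\operatorname{cone}\{zz^{\mathsf T}\mid z\in\mathcal Z\},\\
&\text{Completely positive cone,}&&\mathcal C^{*n}:=\mathcal C^*(\mathbb R^n_+),\\
&\text{Symmetric product,}&&a\odot b:=ab^{\mathsf T}+ba^{\mathsf T}.
\end{aligned}$$

We write $e$ for the all-ones vector, $e_j$ for the unit vectors and $\oplus$ for block diagonal sums. Boundary, closure and relative interior are denoted by bd, cl and reint. An asterisk on a linear map denotes its adjoint. All cones are convex, and a cone is proper if it is closed, pointed and full dimensional.

We will need three known results.

**Theorem 1.1.**

(i) [10, Corollary 16.3.2] *If $\mathcal L$ is a closed cone and $A$ is a linear map, then $\{z\mid A(z)\in\mathcal L\}^*=\operatorname{cl}A^*(\mathcal L^*)$. The closure may be omitted if the range of $A$ meets $\operatorname{reint}\mathcal L$.*

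(ii) [5, Corollary 6.9] *Every semialgebraic cone in $\mathbb R^3$ is a spectrahedral shadow.*

(iii) (Rellich; see [11, Chapter II, §6].) *For $A_0,D\in\mathcal S^k$, the eigenvalues of $A_0+tD$ and an orthonormal basis of eigenvectors can be chosen to be real analytic in $t$ near zero.*

## 2. Sections and lifts of general cones

**Definition 2.1.** Let $\mathcal L$ be a closed cone. A cone $\mathcal K$ is a *section* of $\mathcal L$ if it is linearly isomorphic to the intersection of $\mathcal L$ with a linear subspace. It has an *$\mathcal L$-lift* if

$$\mathcal K=\pi(\{z\in\mathcal V\mid A(z)\in\mathcal L\})$$

for linear maps $A,\pi$ on a finite-dimensional space $\mathcal V$. We call a section or lift *copositive* if $\mathcal L=\mathcal C^n$ for some $n$, and *completely positive* if $\mathcal L=\mathcal C^{*n}$ for some $n$.

**Definition 2.2.** A *spectrahedral cone* is a set $\{q\mid A(q)\in\mathcal S^k_+\}$ with $A$ linear. A *spectrahedral shadow* is a set $\{q\mid A_0+A(q,y)\in\mathcal S^k_+\text{ for some }y\}$ with $A$ linear.

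**Remark 2.3.** A closed cone which is a spectrahedral shadow has an $\mathcal S_+$-lift. Indeed, replacing $A_0$ by $tA_0$, with a new variable $t\ge0$, adds only positive multiples and recession directions.

**Remark 2.4.** A face $\mathcal F$ of $\mathcal L$ equals $\mathcal L\cap\operatorname{span}\mathcal F$, so it is a section. A section of a section is again a section. Every section $\mathcal K$ has the form $\{q\in\operatorname{span}\mathcal K\mid A(q)\in\mathcal L\}$. Conversely, a pointed cone of the form $\{q\in\mathcal V\mid A(q)\in\mathcal L\}$ is a section, because $A$ must be injective.

**Remark 2.5.** A block diagonal matrix is (strictly) copositive if and only if each block is. Finitely many copositivity conditions, including linear inequalities, can therefore be merged into one.

## 3. Faces of the completely positive cone

We begin with some standard ways of producing faces. The first two underlie Burer's reformulation [1], and the third iterates the description of zero sets in [2, Method 7.3].

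**Lemma 3.1.**

(i) *If $T\in\mathbb R^{m\times k}$ is injective and $\mathcal P=\{w\mid Tw\ge0\}$, then $\mathcal C^*(\mathcal P)$ is isomorphic to a face of $\mathcal C^{*m}$.*

(ii) *If a quadratic form is nonnegative on $\mathcal Z$, and $\mathcal Z'$ is its set of zeros in $\mathcal Z$, then $\mathcal C^*(\mathcal Z')$ is a face of $\mathcal C^*(\mathcal Z)$.*

(iii) *Every face of $\mathcal C^{*n}$ equals $\mathcal C^*(\mathcal Z)$ for some finite union $\mathcal Z$ of polyhedral cones.*

**Proof.** Part (ii) is immediate. For (i), the injective map $W\mapsto TWT^{\mathsf T}$ takes $\mathcal C^*(\mathcal P)$ onto $\mathcal C^*(\mathbb R^m_+\cap\operatorname{range}T)$. This is a face by (ii), applied to the squared distance from $\operatorname{range}T$.

For (iii), a proper face of a closed cone lies in an exposed face of smaller dimension than the cone [2, Theorem 2.4]. Every face is thus reached by finitely many applications of (ii), and it suffices to consider the zeros of a form which is nonnegative on a polyhedral cone $\mathcal P$. If a zero lies in the relative interior of a face $\mathcal Q$ of $\mathcal P$, then the form is positive semidefinite on $\operatorname{span}\mathcal Q$. Its zeros in $\mathcal Q$ then form the intersection of $\mathcal Q$ with a subspace. □

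Faces alone give very few planar figures, as the following elementary observation shows.

**Theorem 3.2.** *Every three-dimensional face $\mathcal F$ of $\mathcal C^{*n}$ is isomorphic to $\mathbb R^3_+$ or to $\mathcal C^{*2}$.*

**Proof.** Write $\mathcal F=\mathcal C^*(\mathcal Z)$, and choose $u_1,u_2,u_3\in\mathcal Z$ such that the matrices $u_iu_i^{\mathsf T}$ form a basis of $\operatorname{span}\mathcal F$.

If the $u_i$ are linearly independent, then the rank of $\sum_ic_iu_iu_i^{\mathsf T}$ is the number of nonzero $c_i$. Every rank one matrix in $\mathcal F$ is then a multiple of some $u_iu_i^{\mathsf T}$, so $\mathcal F\cong\mathbb R^3_+$.

Otherwise the $u_i$ span a plane $\mathcal V$, and $\operatorname{span}\mathcal F$ consists of all symmetric matrices with range in $\mathcal V$. Then $\mathcal F=\mathcal C^*(\mathcal V\cap\mathbb R^n_+)\cong\mathcal C^{*2}$. □

Sections already give more.

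**Lemma 3.3.** *$\mathcal S^k_+$ is a section of $\mathcal C^{*(k+1)}$.*

**Proof.** Let the columns of $V$ be an orthonormal basis of $e^\perp\subset\mathbb R^{k+1}$, and put $W(X)=VXV^{\mathsf T}+\operatorname{trace}(X)ee^{\mathsf T}$. If $W(X)$ is completely positive, then $X=V^{\mathsf T}W(X)V\in\mathcal S^k_+$. Conversely, for a unit vector $y$ the vectors $e\pm Vy$ are nonnegative, and

$$2W(yy^{\mathsf T})=(e+Vy)(e+Vy)^{\mathsf T}+(e-Vy)(e-Vy)^{\mathsf T}.\qquad\square$$

## 4. Linear images of the completely positive cone

For a subspace $\mathcal U\subseteq\mathcal S^n$, let $\mathcal C^{*n}/\mathcal U$ be the image of $\mathcal C^{*n}$ in $\mathcal S^n/\mathcal U$. We will realise this cone as a section whenever $\mathcal U\cap\mathcal C^{*n}=\{0\}$.

The idea is to find a face generated by a copy of $\mathcal C^{*n}$ and finitely many further rays, whose span meets the copy of $\mathcal S^n$ in exactly $\mathcal U$. A large multiple of the sum of these rays can then absorb an element of $\mathcal U$, and nothing else from $\mathcal S^n$. We first do this for special subspaces.

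**Lemma 4.1.** *Let $\mathcal U=\operatorname{span}\{a_g\odot b_g\mid g=1,\dots,r\}$, where $r\ge1$ and $a_g,b_g\in\mathbb R^n$ are linearly independent for each $g$. Then there is a finite family of vectors $w^\omega\in\mathbb R^{5r}\times\mathbb R^n$ such that, with $W_\omega=w^\omega(w^\omega)^{\mathsf T}$:*

(i) *$\mathcal F:=(0\oplus\mathcal C^{*n})+\operatorname{cone}\{W_\omega\}$ is isomorphic to a face of $\mathcal C^{*m}$, where $m=8r(2n+1)$;*

(ii) *$\operatorname{span}\{W_\omega\}\cap(0\oplus\mathcal S^n)=0\oplus\mathcal U$.*

**Proof.** We write points as $(h,z)$, where $z\in\mathbb R^n$ and $h$ has coordinates $s_g,h_{g1},\dots,h_{g4}$ for $g=1,\dots,r$. The indices are the pairs $\omega=(g,\varepsilon)$ with $\varepsilon\in\{-1,1\}^4$. Let $h^\omega$ have $s_g=1$, $h_{gi}=\varepsilon_i$ and all other coordinates zero. Put

$$z^\omega=\varepsilon_1\varepsilon_2\,a_g+\varepsilon_3\varepsilon_4\,b_g,\qquad w^\omega=(h^\omega,z^\omega).$$

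(i) Define the linear functions

$$s=\sum_gs_g,\qquad \delta_\omega(h)=4s-\sum_{i=1}^4\varepsilon_ih_{gi}\quad\text{for }\omega=(g,\varepsilon).$$

Then $\delta_\omega(h^\omega)=0$, and $\delta_\omega(h^{\omega'})\ge2$ for $\omega'\ne\omega$. Let $M=\max_\omega\|z^\omega\|_\infty$, and let $\mathcal P$ be the cone given by

$$s_g\pm h_{gi}\ge0\quad\text{for all }g,i,\qquad\quad z-sz^\omega+M\delta_\omega(h)e\ge0\quad\text{for all }\omega.\tag{1}$$

These are $8r+16rn=m$ scalar inequalities, and they are all tight only at the origin. By Lemma 3.1(i), $\mathcal C^*(\mathcal P)$ is isomorphic to a face of $\mathcal C^{*m}$. The choice of $M$ ensures that every $w^\omega$ lies in $\mathcal P$. Also, $(0,z)\in\mathcal P$ if and only if $z\ge0$.

The quadratic form

$$\sum_{g,i}(s_g^2-h_{gi}^2)+\sum_{g\ne g'}s_gs_{g'}$$

is nonnegative on $\mathcal P$. Its zeros there are the points with $h=\lambda h^\omega$ for some $\omega$ and some $\lambda\ge0$. At such a point, (1) gives $z-\lambda z^\omega\ge0$, and the quadratic form

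$$s\,e^{\mathsf T}z-\sum_g\bigl(h_{g1}h_{g2}\,e^{\mathsf T}a_g+h_{g3}h_{g4}\,e^{\mathsf T}b_g\bigr)$$

takes the value $\lambda e^{\mathsf T}(z-\lambda z^\omega)$. This value is nonnegative, and it vanishes exactly when $\lambda=0$ or $z=\lambda z^\omega$.

The common zeros of the two forms in $\mathcal P$ are therefore $\{0\}\times\mathbb R^n_+$ and the rays through the $w^\omega$. Applying Lemma 3.1(ii) twice proves (i).

(ii) Consider $\sum_\omega c_\omega W_\omega$, and for $I\subseteq\{1,2,3,4\}$ put

$$\hat c_g(I)=\sum_\varepsilon c_{(g,\varepsilon)}\prod_{i\in I}\varepsilon_i.$$

The $(h,h)$ block vanishes if and only if $\hat c_g(I)=0$ for all $g$ and all $|I|\le2$. Assume that it does. In the $(h,z)$ block, row $s_g$ is then zero, and row $h_{gi}$ is the transpose of

$$\hat c_g(\{1,2\}\triangle\{i\})\,a_g+\hat c_g(\{3,4\}\triangle\{i\})\,b_g,$$

where $\triangle$ is the symmetric difference. Each three-element set occurs here for some $i$. Hence this block vanishes if and only if $\hat c_g(I)=0$ for all $g$ and all $|I|=3$.

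Both blocks therefore vanish precisely when $c_{(g,\varepsilon)}=\gamma_g\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4$ for arbitrary real numbers $\gamma_g$. As

$$z^\omega(z^\omega)^{\mathsf T}=a_ga_g^{\mathsf T}+b_gb_g^{\mathsf T}+\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4\,a_g\odot b_g,$$

the $(z,z)$ block is then $16\sum_g\gamma_g\,a_g\odot b_g$. □

**Lemma 4.2.** *If in Lemma 4.1 we also have $\mathcal U\cap\mathcal C^{*n}=\{0\}$, then $\mathcal C^{*n}/\mathcal U$ is a section of $\mathcal F$.*

**Proof.** Let $\Phi:\mathcal S^n\to\mathcal S^n/\mathcal U$ be the quotient map, and let $R$ be a linear right inverse of it. Separating $\mathcal U$ from a compact base of $\mathcal C^{*n}$ gives a linear functional $\tau$ with $\tau(\Phi X)\ge\|X\|$ for all $X\in\mathcal C^{*n}$.

By Lemma 4.1(ii) there are linear functionals $c_\omega$ on $\mathcal U$ such that $0\oplus Y=\sum_\omega c_\omega(Y)W_\omega$ for all $Y\in\mathcal U$. The matrix $R\Phi X-X$ lies in $\mathcal U$ and depends linearly on $X$. There is thus a constant $\kappa$ with

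$$|c_\omega(R\Phi X-X)|\le\kappa\,\tau(\Phi X)\quad\text{for all }X\in\mathcal C^{*n}\text{ and all }\omega.$$

We now define the linear map

$$W(q)=(0\oplus Rq)+\kappa\,\tau(q)\sum_\omega W_\omega.$$

If $q=\Phi X$ with $X\in\mathcal C^{*n}$, then

$$W(q)=(0\oplus X)+\sum_\omega\bigl(\kappa\tau(q)+c_\omega(Rq-X)\bigr)W_\omega\in\mathcal F.$$

Conversely, if $W(q)\in\mathcal F$, then $0\oplus(Rq-X)\in\operatorname{span}\{W_\omega\}$ for some $X\in\mathcal C^{*n}$. Lemma 4.1(ii) gives $Rq-X\in\mathcal U$, so $q=\Phi X$. The same argument with $X=0$ shows that $W$ is injective. □

We next reduce an arbitrary subspace to the special case.

**Lemma 4.3.** *Let $\mathcal U\subseteq\mathcal S^n$ have dimension $p\ge1$, with $\mathcal U\cap\mathcal C^{*n}=\{0\}$. Put $n'=n+p(n+1)$ and $r=p(2n+1)$. Then there is a subspace $\mathcal U'\subseteq\mathcal S^{n'}$, spanned by $r$ matrices as in Lemma 4.1, such that $\mathcal U'\cap\mathcal C^{*n'}=\{0\}$ and $\mathcal C^{*n}/\mathcal U$ is a section of $\mathcal C^{*n'}/\mathcal U'$.*

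**Proof.** Take a basis $Y_1,\dots,Y_p$ of $\mathcal U$. With $a_{kj}=\frac12Y_ke_j$ we have $Y_k=\sum_{j=1}^na_{kj}\odot e_j$. Extend $\mathbb R^n$ by new unit vectors $\alpha_{kj}$ and $\beta_k$, for $k\le p$ and $j\le n$. Let $\mathcal U'$ be spanned by the matrices

$$(a_{kj}-\alpha_{kj})\odot e_j,\qquad\alpha_{kj}\odot(e_j-\beta_k),\qquad\Bigl(\sum_j\alpha_{kj}\Bigr)\odot\beta_k.$$

In each product the two factors are linearly independent. The combination with respective coefficients $\lambda_{kj},\mu_{kj},\nu_k$ is

$$\sum_{k,j}\Bigl(\lambda_{kj}\,a_{kj}\odot e_j+(\mu_{kj}-\lambda_{kj})\,\alpha_{kj}\odot e_j+(\nu_k-\mu_{kj})\,\alpha_{kj}\odot\beta_k\Bigr).$$

Its diagonal entries at the new indices are zero. It lies in $\mathcal S^n\oplus0$ if and only if $\lambda_{kj}=\mu_{kj}=\nu_k$ for all $k,j$, and it then equals $(\sum_k\nu_kY_k)\oplus0$. Hence $X+\mathcal U\mapsto(X\oplus0)+\mathcal U'$ is well defined and injective.

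Suppose that $X'\in\mathcal C^{*n'}$ and $X'-(X\oplus0)\in\mathcal U'$. Then $X'$ has zero diagonal entries at the new indices, so $X'=X''\oplus0$ with $X''\in\mathcal C^{*n}$ and $X''-X\in\mathcal U$. Thus $X\oplus0\in\mathcal C^{*n'}+\mathcal U'$ if and only if $X\in\mathcal C^{*n}+\mathcal U$, the reverse implication being clear. Taking $X=0$ also gives $\mathcal U'\cap\mathcal C^{*n'}=\{0\}$. □

We can now remove any projection with bounded fibres.

**Theorem 4.4.** *Let $\pi$ be a linear map on a subspace $\mathcal V\subseteq\mathcal S^n$ such that $\ker\pi\cap\mathcal C^{*n}=\{0\}$. Then $\pi(\mathcal C^{*n}\cap\mathcal V)$ is a section of $\mathcal C^{*m}$ for some $m\le168n^6$.*

**Proof.** Put $\mathcal U=\ker\pi$. We may assume that $p=\dim\mathcal U\ge1$. As $\mathcal U\subseteq\mathcal V$, our cone is isomorphic to $(\mathcal C^{*n}/\mathcal U)\cap(\mathcal V/\mathcal U)$. By Lemmas 4.1–4.3 it is a section of $\mathcal C^{*m}$, where

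$$m=8r(2n'+1)\le8\cdot3pn\cdot7pn\le168n^6.\qquad\square$$

**Corollary 4.5.** *Let a polytope be an affine image of a face of the correlation polytope $\operatorname{conv}\{xx^{\mathsf T}\mid x\in\{0,1\}^k\}$. Then it is affinely isomorphic to the intersection of $\mathcal C^{*m}$ with an affine subspace, where $m=O(k^6)$.*

**Proof.** Apply Lemma 3.1 to the cone $\{(s,x)\mid0\le x\le se\}$ and the form $\sum_ix_i(s-x_i)$. This shows that the cone over the correlation polytope is isomorphic to a face of $\mathcal C^{*(2k)}$. The cone over our polytope is the image of a face of this face, under a map which preserves the homogenising coordinate. Theorem 4.4 therefore applies. □

By [8], the hypothesis holds, with $k$ polynomial in the number of variables, for 0/1 polytopes whose vertices are recognised by circuits of polynomial size.

## 5. Sections of the completely positive cone

To handle unbounded fibres we pass to the dual. For this we need to rewrite a copositive system so that it becomes strictly feasible. Regularising such systems by means of their permanent zeros is the subject of [12]. The following version keeps the system in copositive form.

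**Lemma 5.1.** *Let $\mathcal G=\{z\in\mathcal V\mid A(z)\in\mathcal C^n\}$, and let $z_0$ be an interior point of $\mathcal G$ in $\mathcal V$. Then $\mathcal G$ is defined by a finite, possibly empty, family of conditions $A_j(z)\in\mathcal C$, where each $A_j$ is linear and each $A_j(z_0)$ is strictly copositive.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. If $A(z_0)$ is strictly copositive then we are done. Otherwise take $u\in\mathbb R^n_+\setminus\{0\}$ with $u^{\mathsf T}A(z_0)u=0$. The linear function $z\mapsto u^{\mathsf T}A(z)u$ is nonnegative near $z_0$, so it vanishes identically. Therefore

$$(x+tu)^{\mathsf T}A(z)(x+tu)=x^{\mathsf T}A(z)x+2t\,x^{\mathsf T}A(z)u.$$

Letting $t\to\infty$ shows that $A(z)u\ge0$ for $z\in\mathcal G$. Every nonnegative vector can be written as $x+tu$, where $t\ge0$ and $x\ge0$ has a zero entry. It follows that $z\in\mathcal G$ if and only if $A(z)u\ge0$ and all principal submatrices of $A(z)$ of order $n-1$ are copositive.

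Each function $z\mapsto(A(z)u)_i$ is either positive at $z_0$, or identically zero and can be discarded. The induction hypothesis applies to each of the submatrices. □

**Theorem 5.2.** *For a closed pointed cone $\mathcal K\subseteq\mathbb R^d$, the following are equivalent:*

(i) *$\mathcal K$ is a completely positive section.*

(ii) *$\mathcal K$ is the closure of a cone with a completely positive lift.*

(iii) *$\mathcal K^*$ has a copositive lift.*

**Proof.** The implication (i)⇒(ii) is trivial.

(ii)⇒(iii). Let $\mathcal K=\operatorname{cl}\pi(\mathcal G)$, where $\mathcal G=\{z\mid A(z)\in\mathcal C^{*n}\}$, and let $\mathcal F$ be the smallest face of $\mathcal C^{*n}$ containing $A(\mathcal G)$. Then $\mathcal G=\{z\mid A(z)\in\mathcal F\}$, and the range of $A$ meets $\operatorname{reint}\mathcal F$. Theorem 1.1(i) gives $\mathcal G^*=A^*(\mathcal F^*)$, so

$$\mathcal K^*=\{y\mid\pi^*y=A^*B\text{ for some }B\in\mathcal F^*\}.$$

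By Lemma 3.1(iii), $\mathcal F=\mathcal C^*(\bigcup_iG_i\mathbb R_+^{k_i})$ for finitely many matrices $G_i$. Hence $B\in\mathcal F^*$ if and only if every $G_i^{\mathsf T}BG_i$ is copositive. By Remark 2.5 we have a copositive lift of $\mathcal K^*$.

(iii)⇒(i). We may assume that $\mathcal K\ne\{0\}$. Let $\mathcal K^*=\pi(\mathcal G)$, where $\mathcal G=\{z\in\mathcal V\mid A(z)\in\mathcal C^n\}$ and, without loss of generality, $\mathcal V=\operatorname{span}\mathcal G$. Since $\mathcal K^*$ is not a subspace, $\mathcal G\ne\mathcal V$. By Lemma 5.1 and Remark 2.5 we may assume that $A(z_0)$ is strictly copositive for some $z_0$.

Then $\ker A^*\cap\mathcal C^{*n}=\{0\}$, and $\mathcal G^*=A^*(\mathcal C^{*n})$ by Theorem 1.1(i). Theorem 4.4 shows that $\mathcal G^*$ is a completely positive section. Finally,

$$\mathcal K=\mathcal K^{**}=\{q\mid\pi^*q\in\mathcal G^*\}$$

is a section of $\mathcal G^*$ by Remark 2.4. □

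**Corollary 5.3.** *Every closed pointed cone which is a spectrahedral shadow is a completely positive section. A proper cone in $\mathbb R^3$ is a completely positive section if and only if it is semialgebraic.*

**Proof.** The first statement follows from Remark 2.3, Lemma 3.3 and Theorem 5.2. The second follows from the first, Theorem 1.1(ii) and the fact that $\mathcal C^{*n}$ is semialgebraic. □

The converse of the first statement is false, since $\mathcal C^{*5}$ is not a spectrahedral shadow [9].

## 6. Sections of the copositive cone

Copositive sections are more restricted. We start with a necessary condition which holds in every dimension. It is a limiting form of Kaplan's eigenvector test for copositivity [13].

**Lemma 6.1.** *The boundary of $\mathcal K=\{q\in\mathbb R^d\mid A(q)\in\mathcal C^n\}$ is covered by the boundaries of the spectrahedral cones $\Sigma_I=\{q\mid A_I(q)\in\mathcal S_+\}$, where $A_I$ runs over the principal submatrices of $A$.*

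**Proof.** The function $\mu(q)=\min\{x^{\mathsf T}A(q)x\mid x\ge0,\ \|x\|=1\}$ is continuous. A minimiser with support $I$ is a local, and hence global, minimiser of the Rayleigh quotient of $A_I(q)$. For this $I$ we have $\mu(q)=\lambda_{\min}(A_I(q))$.

Given $q_0\in\operatorname{bd}\mathcal K$, choose points $q_k\notin\mathcal K$ converging to $q_0$, all with the same $I$. Then $q_k\notin\Sigma_I$, whereas $\lambda_{\min}(A_I(q_0))=\mu(q_0)\ge0$. □

The difficulty in proving a converse is that a spectrahedral cone which shares an arc with $\mathcal K$ need not contain $\mathcal K$. We overcome this by testing its matrix inequality only on a suitable polyhedral cone of vectors. By an *arc* of a proper cone in $\mathbb R^3$ we mean a closed arc of the boundary curve of a fixed compact base.

**Lemma 6.2.** *Let $\gamma$ be an arc of a proper cone $\mathcal K\subset\mathbb R^3$, starting at $q_0$ and contained in the boundary of a spectrahedral cone $\Sigma$. Suppose that no initial part of $\gamma$ is a line segment. Then:*

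(i) *There is a basis $q_0,d,v$ such that the rays through an initial part of $\gamma$ are given by $q(t)=q_0+td+f(t)v$, $0\le t\le\varepsilon$. Here $f$ is analytic, $f(0)=f'(0)=0$ and $f''(0)>0$.*

(ii) *There is a cone $\{q\mid A'(q)\in\mathcal C\}$, with $A'$ linear, which contains $\mathcal K$ and has an initial part of $\gamma$ in its boundary.*

**Proof.** (i) Choose $v$ in the interior of $\operatorname{cone}\gamma$, so that $v$ is interior to both $\mathcal K$ and $\Sigma=\{q\mid A(q)\in\mathcal S_+\}$. Then $\ker A(v)\subseteq\ker A(q)$ for all $q$. After removing this common kernel and applying a congruence, we may assume that $A(v)$ is the identity.

Complete $q_0,v$ to a basis by a vector $d$ pointing to the side on which $\gamma$ starts. The function

$$f(t)=\min\{y\mid q_0+td+yv\in\mathcal K\}$$

is finite and convex on $\mathbb R$, with $f(0)=0$. For small $t\ge0$, the points $q(t)$ give the rays through an initial part of $\gamma$. They lie in $\operatorname{bd}\Sigma$, so with $A_0=A(q_0)$ and $D=A(d)$ we get $f(t)=-\lambda_{\min}(A_0+tD)$.

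By Theorem 1.1(iii), $f$ is analytic on some interval $[0,\varepsilon]$, and there is an analytic unit vector $x(t)$ with

$$(A_0+tD)x(t)=-f(t)x(t).\tag{2}$$

Derivatives at the ends of this interval are one-sided. Replacing $d$ by $d+f'(0)v$, we may assume that $f'(0)=0$. Put $x_0=x(0)$ and $x_1=x'(0)$. From (2) we have $A_0x_0=0$ and $A_0x_1+Dx_0=0$. Hence

$$x_0^{\mathsf T}Dx_0=0,\qquad x_1^{\mathsf T}Dx_0=-x_1^{\mathsf T}A_0x_1<0.\tag{3}$$

To see that the inequality is strict, suppose otherwise. As $A_0$ is positive semidefinite, we get $A_0x_1=0$ and so $Dx_0=0$. Multiplying (2) by $x_0^{\mathsf T}$ now gives $f(t)=0$ for small $t\ge0$, contrary to the assumption on $\gamma$.

Finally, (2) implies that $f'(t)=-x(t)^{\mathsf T}Dx(t)$, so $f''(0)=-2x_1^{\mathsf T}Dx_0>0$.

(ii) Shrink $\varepsilon$ so that $f''>0$ on $[0,\varepsilon]$, and put $\kappa=\varepsilon-f(\varepsilon)/f'(\varepsilon)\in(0,\varepsilon)$. The tangent planes at $q(0)$ and $q(\varepsilon)$ meet along $q_0+\kappa d$. We claim that

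$$x^{\mathsf T}(A_0+\kappa D)x\le0\quad\Longrightarrow\quad x^{\mathsf T}A(q)x\ge0\ \text{ for all }q\in\mathcal K.\tag{4}$$

We identify a linear functional with its values on $(q_0,d,v)$. For $t\in[0,\varepsilon]$, let

$$\ell_t=\bigl(tf'(t)-f(t),\,-f'(t),\,1\bigr).$$

This vanishes at $q(t)$, and by the convexity of $f$ it is nonnegative on $\mathcal K$ near $q(t)$. As $\mathcal K$ is convex, it follows that $\ell_t\in\mathcal K^*$.

Let $x$ be a unit vector satisfying the hypothesis of (4), and write the functional $q\mapsto x^{\mathsf T}A(q)x$ as $(\alpha,-\sigma,1)$. Since $q(t)\in\Sigma$, we have

$$\sigma t-f(t)\le\alpha\le\kappa\sigma\quad\text{for all }t\in[0,\varepsilon].$$

Taking $t=0$ and $t=\varepsilon$ gives $0\le\sigma\le f'(\varepsilon)$. Thus $\sigma=f'(t)$ for some $t\in[0,\varepsilon]$, and our functional lies on the segment between $\ell_t$ and $(\kappa\sigma,-\sigma,1)$. The latter is a convex combination of $\ell_0=(0,0,1)$ and $\ell_\varepsilon=(\kappa f'(\varepsilon),-f'(\varepsilon),1)$. This proves (4).

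By (3), there is a closed cube $\mathcal Q$ centred at $x_1$ on which $u\mapsto u^{\mathsf T}Dx_0$ is negative. By compactness there is an $\eta>0$ such that, for all $u\in\mathcal Q$ and $0\le t\le\eta$,

$$(x_0+tu)^{\mathsf T}(A_0+\kappa D)(x_0+tu)=2\kappa t\,u^{\mathsf T}Dx_0+t^2u^{\mathsf T}(A_0+\kappa D)u\le0.$$

These points $x_0+tu$ form a polytope. Let the columns of $G$ be its vertices, and put $A'(q)=G^{\mathsf T}A(q)G$. By (4), $A'(q)$ is copositive for all $q\in\mathcal K$.

For small $t>0$ we have $(x(t)-x_0)/t\in\mathcal Q$. Hence, for all small $t\ge0$, the vector $x(t)$ is a nonnegative combination of the columns of $G$. The functional $q\mapsto x(t)^{\mathsf T}A(q)x(t)$ is then nonnegative on $\{q\mid A'(q)\in\mathcal C\}$. It vanishes at $q(t)$ and equals one at $v$, so $q(t)$ is a boundary point of this cone. □

**Theorem 6.3.** *For a proper cone $\mathcal K\subset\mathbb R^3$, the following are equivalent:*

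(i) *$\mathcal K$ is a copositive section.*

(ii) *$\mathcal K$ is semialgebraic, and its boundary is covered by the boundaries of finitely many spectrahedral cones.*

(iii) *$\mathcal K$ is a finite union of spectrahedral cones.*

**Proof.** Lemma 6.1 and the semialgebraicity of $\mathcal C^n$ give (i)⇒(ii), and (iii)⇒(ii) is immediate.

Now assume (ii). A closed semialgebraic subset of the boundary curve is a finite union of points and arcs. We can therefore divide this curve into finitely many arcs, at least three, each contained in the boundary of a single spectrahedral cone.

(ii)⇒(i). Consider a point of the boundary curve and one of the two directions along the curve from it. If the curve starts with a segment, take the supporting half-space of $\mathcal K$ along that segment. Otherwise apply Lemma 6.2(ii). In both cases we obtain a copositivity condition which holds on $\mathcal K$, and whose solution set has a one-sided neighbourhood of the point in its boundary.

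By compactness, finitely many of these conditions cover the whole curve. Together they define a cone $\mathcal K'\supseteq\mathcal K$ with $\operatorname{bd}\mathcal K\subseteq\operatorname{bd}\mathcal K'$. A segment from an interior point of $\mathcal K$ to a point of $\mathcal K'\setminus\mathcal K$ would cross $\operatorname{bd}\mathcal K$ in the interior of $\mathcal K'$. Hence $\mathcal K'=\mathcal K$, and Remarks 2.4 and 2.5 give (i).

(ii)⇒(iii). The cone $\mathcal K$ is the union of the cones generated by our arcs and the polyhedral cone generated by their end points. It suffices to show that $\operatorname{cone}\gamma$ is spectrahedral for each arc $\gamma\subseteq\operatorname{bd}\Sigma$ which is not a segment.

Let $\mathcal H$ be the half-space which contains $\gamma$ and is bounded by the plane spanned by its end points. Then $\operatorname{cone}\gamma\subseteq\Sigma\cap\mathcal H$, and the boundary of $\operatorname{cone}\gamma$ lies in $\operatorname{bd}\Sigma\cup\operatorname{bd}\mathcal H$. The segment argument above gives $\operatorname{cone}\gamma=\Sigma\cap\mathcal H$. □

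By [3,4], condition (ii) says that the boundary of a base consists of finitely many arcs, each on the boundary of a rigidly convex set. There is no compatibility condition at the joins other than convexity. For instance, every planar convex body bounded by finitely many segments and conic arcs is the base of a copositive section.

**Example 6.4.** The cone $\mathcal K=\{(w,x,y)\mid x^4+y^4\le w^4,\ w\ge0\}$ is a completely positive section by Corollary 5.3. It also has a copositive lift, by Theorem 1.1(ii), Remark 2.3 and [2, Lemma 5.3]. However, it is not a copositive section.

If it were, then Lemma 6.2(i) would apply to an arc starting at $q_0=(1,1,0)$. The supporting functional $\ell_0$ would satisfy $\ell_0(q(t))=f(t)$, with $f''(0)>0$. But $\ell_0$ must be a multiple of $w-x$, and along the boundary we have $w-x=O(y^4)=O(t^4)$.

The analogue of Theorem 5.2 for copositive sections is therefore false. We complete the table in the introduction by duality.

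**Corollary 6.5.** *Let $\mathcal K\subset\mathbb R^3$ be a proper cone.*

(i) *$\mathcal K$ is the closure of a linear image of some $\mathcal C^n$ if and only if it is semialgebraic.*

(ii) *$\mathcal K$ is the closure of a linear image of some $\mathcal C^{*n}$ if and only if $\mathcal K^*$ is a finite union of spectrahedral cones. In this case the linear map can be chosen so that no closure is needed.*

**Proof.** By Theorem 1.1(i), $\mathcal K$ is the closure of a linear image of $\mathcal L$ if and only if $\mathcal K^*$ is a section of $\mathcal L^*$. Duality preserves semialgebraicity, so Corollary 5.3 and Theorem 6.3 give the two equivalences. The last statement follows from Lemma 5.1 and Theorem 1.1(i). □

Three questions remain open. We do not know whether every completely positive section can be realised by a subspace which meets the interior of $\mathcal C^{*m}$. We have not obtained a polynomial bound on the order in Theorem 5.2 for lifts with unbounded fibres. Finally, we do not know whether condition (ii) of Theorem 6.3, which is necessary in every dimension, is sufficient in dimensions above three.
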